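# Structured Prediction without Abstention: When the Lovász Hinge Is Consistent

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lovász hinge is a convex surrogate for predicting $k$ binary labels when the loss is a submodular function of the set of mistakes. If this function does not depend on the true label, the surrogate is known to be consistent only in the modular case. Label-dependent functions were understood only in special cases. We characterize them under a mild nondegeneracy condition. Some link makes the Lovász hinge consistent if and only if, after swapping the two classes in some coordinates, the loss is a function of the false negatives plus a function of the false positives. In particular, consistency holds for many non-modular losses, and we give an explicit link with a linear regret bound. We also bound the regret of the best link, from above and below, by how far the loss is from splitting in this way. Finally, when every mistake has positive cost, we show that no convex surrogate of any dimension is consistent under coordinatewise thresholding unless the loss is modular.

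**Keywords:** Structured Prediction, Consistency, Submodular Functions, Link Functions, Signed Graphs

## 1 Introduction

In image segmentation and multi-label classification, one predicts $k$ binary labels and is scored on the whole set of mistakes. The score is often a submodular function $f_y$ of that set, which may depend on the true label $y$, as it does for Jaccard loss. The Lovász hinge of Yu and Blaschko (2015) turns any such loss into a convex surrogate with only $k$ outputs. It is *consistent* if minimizing it and applying a link function recovers optimal predictions.

Finocchiaro, Frongillo, and Nueve (2025), hereafter FFN, building on Finocchiaro et al. (2019, 2022), show that the Lovász hinge is consistent for a different problem, in which one may abstain on some coordinates. They deduce two negative results for the original problem. If $f_y$ does not depend on $y$ and is not modular, then every link is inconsistent. If $f_y$ depends on $y$, then the sign link is inconsistent, provided that $k\ge3$ and a system of inequalities (their Condition 1) holds. Other links and other label-dependent losses were left open. For Jaccard loss, M. Zhang (2026) has since shown that every consistent convex surrogate needs $2^{k-1}$ outputs, which rules out all links for that loss when $k\ge3$.

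We show that for label-dependent losses the dividing line is not modularity. It is a weaker property, *balance* of a signed graph in the sense of Harary (1953). Balance is a familiar sufficient condition for relaxations of binary energy minimization to be tight (see Weller et al., 2016). We first construct a link which is consistent for every balanced loss (§ 3). Our main result is the converse: for nondegenerate losses, balance is necessary for *any* link to be consistent (Theorem 12, § 4). This contains both negative results of FFN and extends the second to all links. We also show that unbalanced losses fail on an open set of distributions, and we bound the size of the failure (§ 4.3). Lastly, we pass from the Lovász hinge to arbitrary convex surrogates, and show that thresholding their outputs can be consistent only for modular losses (§ 5). For Jaccard loss, we determine the best worst-case regret to within $1/(2k)$, both for the Lovász hinge with any link and for any convex surrogate with thresholding.

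## 2 Background

Proofs omitted from the main text appear in § A.

### 2.1 Notation

Let $\mathcal Y=\{-1,1\}^k$ and $\mathcal V=\{-1,0,1\}^k$. Let $\Delta$ be the set of distributions on $\mathcal Y$, and $\delta_y$ the point mass at $y$. We write $\odot$ for the coordinatewise product and $\mathbb 1$ for the all-ones vector. Absolute values, positive parts, and inequalities between vectors are coordinatewise. We abbreviate $\{i:u_i<c\}$ by $\{u<c\}$, and set $\mathrm{mis}(r,y)=\{r\odot y<0\}$ for $r,y\in\mathcal Y$.

A set $S\subseteq[k]$ has complement $\overline S$, indicator $\mathbb 1_S$, and sign vector $\chi_S=2\cdot\mathbb 1_S-\mathbb 1$. The map $\mathrm{sign}^*:\mathbb R^k\to\mathcal Y$ takes signs, with any fixed rule at zero.

### 2.2 Polymatroids and the Lovász hinge

A *polymatroid* is an increasing submodular function $f:2^{[k]}\to\mathbb R_+$ with $f(\varnothing)=0$. Its base polytope and Lovász extension are
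$$B(f)=\Big\{b\in\mathbb R^k_+:\ \sum_{i\in S}b_i\le f(S)\ \ \forall S,\quad \sum_{i=1}^k b_i=f([k])\Big\},\qquad F(x)=\max_{b\in B(f)}\langle b,x\rangle .$$
Thus $F$ is increasing, subadditive, and positively homogeneous on $\mathbb R^k$. We use two standard identities (Bach, 2013, Chapter 3):
$$F(x+t\mathbb 1)=F(x)+tf([k]),\qquad F(x)=\int_0^\infty f(\{x>t\})\,dt\quad\text{for }x\ge0. \tag{1}$$

A *collection* $\vec f=\{f_y\}_{y\in\mathcal Y}$ of polymatroids defines a target loss and its Lovász hinge,
$$\ell(r,y)=f_y(\mathrm{mis}(r,y)),\qquad L^{\vec f}(u,y)=F_y\big((\mathbb 1-u\odot y)_+\big),$$
for $r\in\mathcal Y$ and $u\in\mathbb R^k$. The collection is *symmetric* if $f_y$ does not depend on $y$. As FFN observe, some collections ignore so many mistakes that consistency is trivial. The following definition excludes them.

**Definition 1.** A collection is *definite* if $f_y(\{i\})>0$ for all $y$ and $i$. It is *nondegenerate* if for every nonzero $z\in\mathbb R^k$ there is a label $y$ with $z\odot y\ge0$ and $f_y(\{z\ne0\})>0$.

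Definite collections are nondegenerate. Nondegeneracy asks only that, for each assignment of signs to a nonempty set of coordinates, *some* label extending it charges for getting all those coordinates wrong.

### 2.3 Running examples

*Weighted Hamming loss.* Each $f_y$ is modular, so $f_y(S)=\sum_{i\in S}a_{y,i}$ with $a_{y,i}\ge0$.

*Split losses.* For arbitrary polymatroids $g_y$ and $g'_y$, let
$$f_y(S)=g_y(S\cap\{y>0\})+g'_y(S\cap\{y<0\}). \tag{2}$$
False negatives and false positives are charged separately. An instance is $\sqrt{\#\text{false negatives}}+\sqrt{\#\text{false positives}}$, which is definite, and is not modular for $k\ge2$.

*Jaccard loss.* Let $J_y(S)=|S|/|S\cup\{y>0\}|$, with $0/0=0$. This collection $\vec J$ of polymatroids is definite.

### 2.4 Calibration and regret

For a loss $L:\mathbb R^d\times\mathcal Y\to\mathbb R_+$, write $L(u;p)=\sum_yp_yL(u,y)$ and $\mathrm{Reg}_L(u;p)=L(u;p)-\inf_{u'}L(u';p)$. We use the same notation for $\ell$. Let $\gamma(p)\subseteq\mathcal Y$ be the set of $\ell$-optimal predictions at $p$. Let $\Gamma_u\subseteq\Delta$ be the set of distributions at which $u$ minimizes $L^{\vec f}$; it is closed and convex.

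**Definition 2.** A surrogate $L$ and link $\psi:\mathbb R^d\to\mathcal Y$ are *calibrated* if, for each $p$, we have $\inf\{\mathrm{Reg}_L(u;p):\psi(u)\notin\gamma(p)\}>0$. Their *regret floor* is
$$\rho(L,\psi)=\inf_{\delta>0}\ \sup\{\mathrm{Reg}_\ell(\psi(u);p):\ u\in\mathbb R^d,\ p\in\Delta,\ \mathrm{Reg}_L(u;p)<\delta\}.$$

Calibration is equivalent to consistency (Ramaswamy and Agarwal, 2016). The next fact is standard (cf. T. Zhang, 2004).

**Lemma 3.** The function $p\mapsto\inf_uL(u;p)$ is continuous on $\Delta$. Moreover, $(L,\psi)$ is calibrated if and only if $\rho(L,\psi)=0$.

A set is *representative* for $L$ if it contains a minimizer of $L(\cdot\,;p)$ for every $p$. In the language of Finocchiaro et al. (2019), $L$ *embeds* its restriction to a finite representative set. The following lemma restates the embedding theorem of FFN in integral form. For $\tau\in[0,1)$, let $v^\tau(u)=\mathrm{sign}^*(u)\odot\mathbb 1_{\{|u|>\tau\}}\in\mathcal V$.

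**Lemma 4.** For all $v\in\mathcal V$, $u\in\mathbb R^k$, and $y\in\mathcal Y$,
$$L^{\vec f}(v,y)=f_y(\{v\odot y<0\})+f_y(\{v\odot y\le0\}),\qquad \int_0^1L^{\vec f}(v^\tau(u),y)\,d\tau\le L^{\vec f}(u,y).$$
In particular, $\mathcal V$ is representative, $L^{\vec f}=2\ell$ on $\mathcal Y$, and $L^{\vec f}(0,y)=f_y([k])$.

## 3 Lovász hinge embeds every balanced loss

By Lemma 4, the task of a link is essentially to fill in the zeros of a point of $\mathcal V$. We will fill them using a single default prediction $\sigma$, and identify the losses for which doing so costs nothing.

### 3.1 Balanced collections

The *connectivity function* of $f_y$ is
$$\lambda_y(S)=f_y(S)+f_y(\overline S)-f_y([k])\ \ge0 .$$

**Definition 5.** For $\sigma\in\mathcal Y$, let $\kappa(\sigma)=\max_y\lambda_y(\mathrm{mis}(\sigma,y))$. The *frustration* of $\vec f$ is $\kappa^*=\min_\sigma\kappa(\sigma)$. The collection is *balanced* if $\kappa^*=0$, that is, if some $\sigma$ satisfies
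$$\ell(\sigma,y)+\ell(-\sigma,y)=\ell(-y,y)\qquad\text{for all }y\in\mathcal Y.$$

We need the familiar fact that connectivity does not increase under deletion and contraction.

**Lemma 6.** For disjoint $E,A\subseteq[k]$ and any $S\subseteq[k]$,
$$f_y(E\cup(A\cap S))+f_y(E\cup(A\setminus S))\le f_y(E)+f_y(E\cup A)+\lambda_y(S).$$

Taking $E=\varnothing$ and using subadditivity, we see that $\lambda_y(S)=0$ if and only if $f_y(A)=f_y(A\cap S)+f_y(A\setminus S)$ for all $A$. Since $\mathrm{mis}(\mathbb 1,y)=\{y<0\}$, we have $\kappa(\mathbb 1)=0$ exactly for the split losses (2). The balanced losses are thus the split losses, up to swapping the two classes in the coordinates where $\sigma_i=-1$.

The name comes from a second description. Say that distinct $i,j$ *interact* in $f_y$ if
$$f_y(E\cup\{i\})+f_y(E\cup\{j\})>f_y(E)+f_y(E\cup\{i,j\})$$
for some $E\subseteq[k]\setminus\{i,j\}$. Form a signed multigraph on $[k]$ with an edge $ij$ of sign $y_iy_j$ whenever $i,j$ interact in $f_y$.

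**Proposition 7.** A collection is balanced if and only if every cycle of this multigraph, including cycles of length two, has an even number of negative edges.

For Jaccard loss with $k\ge2$, coordinates 1 and 2 interact both at $y=-\mathbb 1$ and at $y=\chi_{\{1\}}$. The two edges have opposite signs, so $\vec J$ is unbalanced.

### 3.2 Constructing a calibrated link

Like the links of FFN, ours cuts $|u|$ at a large gap between its sorted entries. It then replaces abstentions by the default.

**Definition 8 (Default link).** Fix $\sigma\in\mathcal Y$. The map $\tau\mapsto v^\tau(u)$ is constant on each of at most $k+1$ intervals partitioning $[0,1)$. Let $v$ be its value on the first longest interval. Set $\psi_\sigma(u)_i=v_i$ if $v_i\ne0$, and $\psi_\sigma(u)_i=\sigma_i$ otherwise.

**Theorem 9.** For every collection $\vec f$ and all $\sigma\in\mathcal Y$, $u\in\mathbb R^k$, and $p\in\Delta$,
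$$\mathrm{Reg}_\ell(\psi_\sigma(u);p)\le(k+1)\,\mathrm{Reg}_{L^{\vec f}}(u;p)+\kappa(\sigma).$$
If $\kappa(\sigma)=0$, then $(L^{\vec f},\psi_\sigma)$ is calibrated and $\mathcal Y$ is representative for $L^{\vec f}$.

*Proof.* Given $v\in\mathcal V$, let $r$ and $r'$ be obtained by filling its zeros with $\sigma$ and $-\sigma$, respectively. Apply Lemma 6 with $E=\{v\odot y<0\}$, $A=\{v=0\}$, and $S=\mathrm{mis}(\sigma,y)$. Together with Lemma 4, it gives
$$\ell(r,y)+\ell(r',y)\le L^{\vec f}(v,y)+\kappa(\sigma)\qquad\text{for all }y. \tag{3}$$
Average over $p$ and use $\min L^{\vec f}(\cdot\,;p)\le2\min\ell(\cdot\,;p)$ to get
$$\mathrm{Reg}_\ell(r;p)+\mathrm{Reg}_\ell(r';p)\le\mathrm{Reg}_{L^{\vec f}}(v;p)+\kappa(\sigma).$$
Now take $v$ as in Definition 8, so that $r=\psi_\sigma(u)$. Its interval has length at least $1/(k+1)$, and regrets are nonnegative. Hence Lemma 4 gives
$$\tfrac1{k+1}\mathrm{Reg}_{L^{\vec f}}(v;p)\le\int_0^1\mathrm{Reg}_{L^{\vec f}}(v^\tau(u);p)\,d\tau\le\mathrm{Reg}_{L^{\vec f}}(u;p),$$
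which proves the bound. If $\kappa(\sigma)=0$, calibration follows. In that case (3) also shows that whenever $v$ minimizes $L^{\vec f}(\cdot\,;p)$, so do $r$ and $r'$. ∎

## 4 Inconsistency for unbalanced losses

To rule out every link, it is enough to show that no single prediction is optimal throughout $\Gamma_0$. FFN do so in the symmetric case by perturbing the uniform distribution, at which all predictions tie. They note that such a tie is not known to exist in general. We avoid ties altogether: we compare a prediction $r$ only with its negation, and let a linear program choose the distribution.

### 4.1 Distributions at which the origin is optimal

**Lemma 10.** If there are $b_y\in B(f_y)$ with $\sum_yp_y\,y\odot b_y=0$, then $p\in\Gamma_0$.

*Proof.* Since $b_y\ge0$, we have $L^{\vec f}(u,y)\ge\langle b_y,\mathbb 1-u\odot y\rangle=L^{\vec f}(0,y)-\langle u,y\odot b_y\rangle$. Now average over $p$. ∎

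Let $\eta=\min_{y,i}f_y(\{i\})$ and $\beta=\max_yf_y([k])$.

**Lemma 11.** For each $r\in\mathcal Y$ there is $p\in\Gamma_0$ such that $t=\ell(r;p)-\ell(-r;p)$ is nonnegative and satisfies the following.

(i) If $\vec f$ is nondegenerate and $t=0$, then $\kappa(r)=0$.

(ii) If $\vec f$ is definite, then $t\ge\frac{\eta}{\eta+2\beta}\,\kappa(r)$.

*Proof.* Write $S_y=\mathrm{mis}(r,y)$, $d_y=\lambda_y(S_y)$, and $c_y=\ell(r,y)-\ell(-r,y)=f_y(S_y)-f_y(\overline{S_y})$. Take a variable $q_{y,b}\ge0$ for each label $y$ and each vertex $b$ of $B(f_y)$, and consider the program
$$\text{maximize }\sum_{y,b}q_{y,b}\,c_y\quad\text{subject to}\quad\sum_{y,b}q_{y,b}=1,\quad\sum_{y,b}q_{y,b}\,y\odot b=0 .$$
It is feasible. Otherwise some $w$ would satisfy $\langle w,y\odot b\rangle<0$ for all $(y,b)$, which fails at $y=\mathrm{sign}^*(w)$. Let $q$ be optimal, with value $t$, and let $p_y=\sum_bq_{y,b}$. Then $t=\ell(r;p)-\ell(-r;p)$. Moreover $p\in\Gamma_0$ by Lemma 10, taking $b_y$ to be the $q$-weighted average of the vertices of $B(f_y)$ whenever $p_y>0$.

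By strong duality, some $w\in\mathbb R^k$ satisfies $c_y+\langle w,y\odot b\rangle\le t$ for all $(y,b)$. That is, $c_y+F_y(w\odot y)\le t$ for all $y$. From (1),
$$F_y(r\odot y)=2f_y(\overline{S_y})-f_y([k]),\qquad F_y(-r\odot y)=2f_y(S_y)-f_y([k]).$$
Thus $c_y+F_y(r\odot y)=d_y$ and $F_y(r\odot y)+F_y(-r\odot y)=2d_y$. The dual constraints become
$$F_y(w\odot y)-F_y(r\odot y)+d_y\le t\qquad\text{for all }y. \tag{4}$$

We now show that $w$ must be close to $r$. Put $z=w-r$, and call $y$ *aligned* if $z\odot y\ge0$. For aligned $y$ we have $w\odot y\ge r\odot y$, so (4) and monotonicity give $d_y\le t$. An aligned label exists, so $t\ge0$. For aligned $y$ we also have $|z|=w\odot y-r\odot y$, so subadditivity and (4) give
$$F_y(|z|)\le F_y(w\odot y)+F_y(-r\odot y)\le t-d_y+2d_y\le2t. \tag{5}$$

For (i), let $t=0$. If $z\ne0$, nondegeneracy provides an aligned $y$ with $f_y(\{z\ne0\})>0$. Then $F_y(|z|)>0$ by (1), contradicting (5). Hence $w=r$, and (4) gives $d_y=0$ for *every* $y$.

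For (ii), monotonicity gives $F_y(|z|)\ge\eta\|z\|_\infty$, so $\|z\|_\infty\le2t/\eta$ by (5). For every $y$, subadditivity and monotonicity give
$$F_y(r\odot y)-F_y(w\odot y)\le F_y(-z\odot y)\le\beta\|z\|_\infty .$$
Now (4) yields $d_y\le t+2t\beta/\eta$. ∎

### 4.2 The characterization

We will use the following observation.

> (∗) If $C\subseteq\Gamma_u$ is convex and $\Gamma_{u'}$ meets the relative interior of $C$, then $C\subseteq\Gamma_{u'}$.

Indeed, the affine function $L^{\vec f}(u';\cdot)-L^{\vec f}(u;\cdot)$ is nonnegative on $C$ and vanishes at a relative interior point, so it vanishes on $C$.

**Theorem 12.** For a nondegenerate collection $\vec f$, the following are equivalent.

(a) $(L^{\vec f},\psi)$ is calibrated for some link $\psi$.

(b) $\vec f$ is balanced.

(c) $\mathcal Y$ is representative for $L^{\vec f}$, so that $L^{\vec f}$ embeds $2\ell$.

Furthermore, $(L^{\vec f},\mathrm{sign}^*)$ is calibrated if and only if every $f_y$ is modular.

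*Proof.* Theorem 9 shows that (b) implies (a) and (c). By Lemma 11, $\Gamma_0$ is nonempty, and
$$r\in\gamma(p)\text{ for all }p\in\Gamma_0\quad\Longrightarrow\quad\kappa(r)=0. \tag{6}$$
Under (a), the premise of (6) holds for $r=\psi(0)$. Under (c), choose $r\in\mathcal Y$ minimizing $L^{\vec f}$ at a relative interior point of $\Gamma_0$. Then $\Gamma_0\subseteq\Gamma_r$ by (∗), and the premise holds because $L^{\vec f}=2\ell$ on $\mathcal Y$. In both cases (b) follows.

Suppose the sign link is calibrated. For any $r\in\mathcal Y$ and $p\in\Gamma_0$, the points $r/n$ link to $r$, and their surrogate regret tends to zero. Thus the premise of (6) holds for every $r$, and $\lambda_y(S)=0$ for all $y$ and $S$. Taking $S=\{i\}$ shows that $i$ has the same marginal value at $\varnothing$ as at $[k]\setminus\{i\}$. By submodularity its marginal value is constant, so $f_y$ is modular.

The converse is the usual argument for Hamming loss (Gao and Zhou, 2011). If $f_y(S)=\sum_{i\in S}a_{y,i}$, put $\alpha_i^\pm=\sum_{y:y_i=\pm1}p_ya_{y,i}$. Then
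$$L^{\vec f}(u;p)=\sum_i\big(\alpha_i^+(1-u_i)_++\alpha_i^-(1+u_i)_+\big).$$
A suboptimal sign in coordinate $i$ contributes $|\alpha_i^+-\alpha_i^-|$ to the target regret, and at least as much to the surrogate regret. ∎

Theorem 12 recovers the symmetric result of FFN. A symmetric collection becomes definite once we delete the coordinates with $f(\{i\})=0$, which affect neither loss. It is balanced only if it is modular, because $\mathrm{mis}(\sigma,y)$ ranges over all sets as $y$ varies. The theorem also extends their non-symmetric result from the sign link to all links.

**Corollary 13.** Let $k\ge3$, and suppose $\vec f$ satisfies Condition 1 of FFN: for all $y$ and $S$, we have $f_y([k])>0$ and $f_y(S)+f_{-y}(\overline S)\ge f_y([k])$, strictly so when $S\notin\{\varnothing,[k]\}$ and $y\notin\{\mathbb 1,-\mathbb 1,-\chi_S\}$. Then $\vec f$ is nondegenerate and unbalanced. Hence $L^{\vec f}$ is not calibrated with any link.

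We do not classify degenerate collections. For these, balance is sufficient by Theorem 9, but it is not necessary.

**Example 1.** Let $k=2$. If $y_1=1$, let $f_y(S)=1$ for all $S\ne\varnothing$. If $y_1=-1$, let $f_y\equiv0$. The labels $(1,1)$ and $(1,-1)$ give edges of opposite signs, so $\vec f$ is unbalanced. Yet the link $u\mapsto(1,\mathrm{sign}^*(u)_2)$ is calibrated. To see this, let $a$ and $b$ be the probabilities of these two labels. If $a=b$, the link is always optimal. If $a>b$, it errs only when $u_2\le0$, and then
$$L^{\vec f}(u;p)\ge a(1-u_2)+b(1+u_2)\ge a+b>2b=L^{\vec f}(\mathbb 1;p).$$
The case $a<b$ is symmetric.

### 4.3 The size of the failure

Inconsistency for unbalanced losses is not confined to exceptional distributions.

**Proposition 14.** Let $\vec f$ be nondegenerate and unbalanced. There is a nonempty open set $O\subseteq\Delta$ on which $\arg\min L^{\vec f}(\cdot\,;p)$ is constant, and such that every $r\in\mathcal Y$ is suboptimal on a nonempty open subset of $O$.

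*Proof.* The finitely many closed convex sets $\Gamma_v$, $v\in\mathcal V$, cover $\Delta$. Hence so do those with nonempty interior in $\Delta$. Choose one of these, $\Gamma_v$, which meets the relative interior of $\Gamma_0$, and let $O$ be its relative interior. By (∗), we have $\Gamma_0\subseteq\Gamma_v$, and any minimizer at one point of $O$ is a minimizer throughout $O$. By (6), each $r$ has positive regret at some point of $\Gamma_0$. The claim follows because regret is continuous and $O$ is dense in $\Gamma_v$. ∎

Let $\rho^*=\inf_\psi\rho(L^{\vec f},\psi)$ be the regret floor of the best link. Frustration controls it from both sides.

**Theorem 15.** Every collection satisfies $\rho^*\le\kappa^*$. If $\vec f$ is definite, then $\rho^*\ge\frac{\eta}{\eta+2\beta}\kappa^*$. If $f_y=f_{-y}$ for all $y$, then $\rho^*\ge\kappa^*/2$.

*Proof.* The upper bound follows from Theorem 9. Fix a link $\psi$ and let $r=\psi(0)$, so that $\rho(L^{\vec f},\psi)\ge\mathrm{Reg}_\ell(r;p)$ for all $p\in\Gamma_0$. The first lower bound is then Lemma 11(ii).

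For the second, let $y$ attain $\kappa(r)$, and put $S=\mathrm{mis}(r,y)$ and $p=(\delta_y+\delta_{-y})/2$. Lemma 10 with $b_y=b_{-y}$ gives $p\in\Gamma_0$. Finally,
$$\ell(r;p)-\ell(y;p)=\tfrac12\big(f_y(S)+f_y(\overline S)-f_y([k])\big)=\kappa(r)/2. \qquad ∎$$

In the symmetric case, then, the best regret floor equals $\max_S\big(f(S)+f(\overline S)-f([k])\big)$ up to a factor of two, for every $k$.

## 5 Inconsistency of other convex surrogates

For split losses that are not modular, the Lovász hinge is consistent, but not with the sign link. One might hope to keep the sign link and change the surrogate instead. We show that this is impossible, even if the surrogate has auxiliary outputs.

### 5.1 Coordinatewise links

Call a link *coordinatewise* if it equals $\mathrm{sign}^*\circ h$ for a continuous open map $h:\mathbb R^d\to\mathbb R^k$. For example, $h$ may be the identity, a projection onto $k$ outputs, or any surjective affine map. Throughout this subsection, $L:\mathbb R^d\times\mathcal Y\to\mathbb R_+$ is convex in its first argument and $\psi$ is coordinatewise. Convexity enters only through the following lemma.

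**Lemma 16.** For every $\epsilon>\rho(L,\psi)$ there is a continuous $s:\Delta\to\mathbb R^k$ such that $\mathrm{Reg}_\ell(r;p)\le\epsilon$ whenever $r\odot s(p)\ge0$.

*Proof.* Choose $\delta>0$ so that $\mathrm{Reg}_\ell(\psi(u);p)\le\epsilon$ for all $p$ and all $u$ in $U_p=\{u:\mathrm{Reg}_L(u;p)<\delta\}$. Each $U_p$ is nonempty, open, and convex. By Lemma 3, the sets $\{p:u\in U_p\}$, indexed by $u$, form an open cover of $\Delta$. Take a finite subcover, indexed by $u^1,\dots,u^n$, and a subordinate partition of unity $\phi_1,\dots,\phi_n$. By convexity, $u(p)=\sum_j\phi_j(p)u^j$ lies in $U_p$.

Set $s(p)=h(u(p))$. As $h(U_p)$ is open, it contains $s(p)+\theta r$ for small $\theta>0$. If $r\odot s(p)\ge0$, this point has sign $r$, so some element of $U_p$ links to $r$. ∎

A *face* of $\mathcal Y$ is a subset obtained by fixing some coordinates, possibly none. The next two lemmas say that every face is a set of optimal predictions, and that no diagonal is. The first uses the Poincaré–Miranda theorem (Miranda, 1940): a continuous map $g:[-1,1]^n\to\mathbb R^n$ has a zero if $m_ig_i(m)\ge0$ whenever $|m_i|=1$. The second adapts the connectedness argument that Calauzènes et al. (2012) used for ranking.

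**Lemma 17.** Let $\vec f$ be definite and $(L,\psi)$ calibrated. For every face $\Phi$ there is $p$ with $\gamma(p)=\operatorname{supp}p=\Phi$.

*Proof.* For $m\in[-1,1]^k$, let $p^m$ be the product distribution with mean $m$. Then $r\notin\operatorname{supp}p^m$ exactly when $m_i=-r_i$ for some $i$. In that case, let $r'$ be $r$ with all such coordinates flipped. For every $y\in\operatorname{supp}p^m$ we have $\ell(r',y)\le\ell(r,y)$. The inequality is strict at $y=r'$ by definiteness, so $\mathrm{Reg}_\ell(r;p^m)>0$. These pairs $(m,r)$ form a compact set, so their regrets are at least some $\epsilon_0>0$.

Take $0<\epsilon<\epsilon_0$ and $s$ from Lemma 16. If $|m_i|=1$, then $m_is_i(p^m)>0$, since otherwise some $r$ with $r_i=-m_i$ would satisfy $r\odot s(p^m)\ge0$. By the Poincaré–Miranda theorem, there is $m\in\operatorname{conv}\Phi$ such that $s_i(p^m)=0$ for all coordinates $i$ that are free in $\Phi$. On the fixed coordinates, $s(p^m)$ has the signs prescribed by $\Phi$. Hence every $r\in\Phi$ has regret at most $\epsilon$ at $p^m$.

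Letting $\epsilon\to0$ and passing to a limit point $m$, we obtain $\Phi\subseteq\gamma(p^m)\subseteq\operatorname{supp}p^m\subseteq\Phi$. ∎

**Lemma 18.** Let $\vec f$ be definite and $(L,\psi)$ calibrated. If $r$ and $r'$ differ in at least two coordinates, then no $p$ has $\gamma(p)=\{r,r'\}$.

*Proof.* Suppose such a $p$ exists. Consider the path of two segments from $\delta_r$ to $p$ to $\delta_{r'}$. On each segment one prediction is optimal throughout, so all regrets are affine along it. Let $\epsilon>0$ be smaller than every positive regret at $\delta_r$, $p$, and $\delta_{r'}$. Along the path, only $r$ and $r'$ can then have regret at most $\epsilon$. At the start only $r$ does, and at the end only $r'$ does.

Take $s$ from Lemma 16. If a coordinate of $s$ vanished on the path, two predictions differing in exactly one coordinate would both have regret at most $\epsilon$, which is impossible. So the sign of $s$ is constant along the path. But it is $r$ at the start and $r'$ at the end. ∎

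**Theorem 19.** Let $\vec f$ be definite. There is a convex surrogate, of any dimension, that is calibrated with a coordinatewise link if and only if every $f_y$ is modular.

*Proof.* Sufficiency is part of Theorem 12. For necessity, let $\Phi$ be a face with two free coordinates $i,j$. Let $q$ be the average of the distributions that Lemma 17 provides for $\Phi$ and for $\mathcal Y$. Then $q$ has full support and $\gamma(q)=\Phi$.

Write $\ell_r=\ell(r,\cdot)\in\mathbb R^{\mathcal Y}$, and let $Q=\operatorname{conv}\{\ell_r:r\in\Phi\}$. Each $\ell_r$ is a vertex of $Q$, since it uniquely minimizes the coordinate indexed by $r$. Thus $Q$ is a tetrahedron or a planar quadrilateral.

Suppose a diagonal $\{r,r'\}$ of $\Phi$ gave an edge of $Q$. Choose a linear functional $\xi$ minimized over $Q$ exactly on that edge. For small $\theta>0$, normalizing $q+\theta\xi$ would give a distribution whose optimal set is $\{r,r'\}$, contradicting Lemma 18. So $Q$ is a quadrilateral whose diagonals are those of $\Phi$, and these diagonals cross. Listing $\Phi$ as $y,y^i,y^j,y^{ij}$, where superscripts denote flipped coordinates, we obtain
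$$\mu_y\ell_y+\mu_{y^{ij}}\ell_{y^{ij}}=\mu_{y^i}\ell_{y^i}+\mu_{y^j}\ell_{y^j}, \tag{7}$$
with positive weights summing to one on each side.

Choose the base point $y\in\Phi$ so that $\mu=\mu_{y^{ij}}$ is the smallest of the four weights. Evaluating (7) at the label $y$ gives
$$\mu f_y(\{i,j\})=\mu_{y^i}f_y(\{i\})+\mu_{y^j}f_y(\{j\})\ge\mu\big(f_y(\{i\})+f_y(\{j\})\big)\ge\mu f_y(\{i,j\}).$$
By definiteness, equality forces $\mu_{y^i}=\mu_{y^j}=\mu$. Hence all four weights are $1/2$.

So (7) holds with equal weights, at every label, on every two-dimensional face. This says that no two coordinates interact in any member of $\vec f$. Every marginal value is therefore constant, and every $f_y$ is modular. ∎

### 5.2 Jaccard loss

For Jaccard loss, which takes values in $[0,1]$, we can nearly determine the regret floor. Changing only the link, or only the surrogate, gains at most $1/(2k)$ over the Lovász hinge with the sign link.

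**Theorem 20.** Let $\ell$ be Jaccard loss with $k\ge2$. Then $\rho(L^{\vec J},\mathrm{sign}^*)\le\frac12$. Conversely, $\rho(L,\psi)\ge\frac12-\frac1{2k}$ in each of the following cases:

(i) $L=L^{\vec J}$ and $\psi$ is any link;

(ii) $L$ is any convex surrogate and $\psi$ is coordinatewise.

*Proof.* Let $\ell^*=\min_r\ell(r;p)$. Monotonicity of $F_y$ gives $\ell(\mathrm{sign}^*(u);p)\le L^{\vec J}(u;p)$, and Lemma 4 gives $\min L^{\vec J}(\cdot\,;p)\le\min(1,2\ell^*)$. So the target regret exceeds the surrogate regret by at most $\min(1-\ell^*,\ell^*)\le\frac12$.

For (i), write $\psi(0)=\chi_R$. If $R=\varnothing$, let $p$ be uniform on $\chi_{\{1\}}$ and $\chi_{\{2\}}$, and let $b=\frac12\mathbb 1_{\{1,2\}}$. Otherwise, choose $j\in[k]$, with $j\notin R$ if possible. Let $p$ be uniform on $-\mathbb 1$ and $\chi_{\{j\}}$, and let $b=\mathbb 1_{\{j\}}$.

Note that $J_{\chi_{\{j\}}}(S)$ equals 1 if $j\in S$ and is at least $\frac12$ if $S\neq\varnothing$, while $J_{-\mathbb 1}(S)=1$ for $S\neq\varnothing$. So in both cases $b$ lies in the base polytopes of both labels. The two labels are opposite on the support of $b$, so $p\in\Gamma_0$ by Lemma 10. Predicting either label costs $\frac12$, whereas $\chi_R$ costs $1-\frac1{2k}$ if $R=[k]$, and $1$ otherwise.

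For (ii), suppose $\rho(L,\psi)<\epsilon<\frac12-\frac1{2k}$. Take $s$ from Lemma 16, and let $p_t=(1-t)\delta_{-\mathbb 1}+t\delta_{\mathbb 1}$. At $t=0$ every prediction other than $-\mathbb 1$ has regret 1, so all coordinates of $s(p_0)$ are negative. At $t=1$ the prediction $-\mathbb 1$ has regret 1, so some coordinate of $s(p_1)$ is positive.

At the first $t$ where some coordinate $s_i(p_t)$ vanishes, we have $\chi_{\{i\}}\odot s(p_t)\ge0$. Comparing with the predictions $\pm\mathbb 1$, however,
$$\mathrm{Reg}_\ell(\chi_{\{i\}};p_t)\ge1-\tfrac tk-\min(t,1-t)\ge\tfrac12-\tfrac1{2k}>\epsilon,$$
a contradiction. ∎

### 5.3 The symmetric case

In the symmetric case, one cannot succeed with $k$ outputs even by changing both the surrogate and the link. This is a direct application of Ramaswamy and Agarwal (2016, Theorem 16), which states the following. Let $r\in\gamma(p)$, and let $\nu$ be the dimension of the space of directions $\xi$ such that, for small $\theta>0$, both $p\pm\theta\xi$ are distributions at which $r$ is optimal. Then every calibrated convex surrogate has dimension at least $|\operatorname{supp}p|-\nu-1$.

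**Proposition 21.** If $\vec f$ is symmetric, definite, and not modular, then no convex surrogate on $\mathbb R^k$ is calibrated with any link.

*Proof.* Expand $f(\{x<0\})=\sum_Sc_Sx^S$ for $x\in\mathcal Y$, where $x^S=\prod_{i\in S}x_i$. Let $N$ be the number of nonempty $S$ with $c_S\ne0$. Since $\ell(r,y)=\sum_Sc_Sr^Sy^S$, the differences $\ell_r-\ell_{r'}$ span the $N$-dimensional space generated by these characters $y^S$. That space is orthogonal to the constants. All predictions tie at the uniform distribution, so there $\nu=2^k-1-N$, and the dimension must be at least $N$.

Each $c_{\{i\}}$ is $-\frac12$ times the average marginal value of $i$, and so is nonzero. As $f$ is not modular, $c_S\ne0$ for some $|S|\ge2$. Hence $N\geq k+1$. ∎

## References

F. Bach. Learning with submodular functions: A convex optimization perspective. *Foundations and Trends in Machine Learning*, 6(2–3), 2013.

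C. Calauzènes, N. Usunier, and P. Gallinari. On the (non-)existence of convex, calibrated surrogate losses for ranking. *NeurIPS*, 2012.

J. Finocchiaro, R. Frongillo, and B. Waggoner. An embedding framework for consistent polyhedral surrogates. *NeurIPS*, 2019. arXiv:1907.07330.

J. Finocchiaro, R. Frongillo, and E. Nueve. The structured abstain problem and the Lovász hinge. *COLT*, 2022. arXiv:2203.08645.

J. Finocchiaro, R. Frongillo, and E. Nueve. Structured prediction with abstention via the Lovász hinge. arXiv:2505.06446, 2025.

W. Gao and Z.-H. Zhou. On the consistency of multi-label learning. *COLT*, 2011.

F. Harary. On the notion of balance of a signed graph. *Michigan Mathematical Journal*, 2(2), 1953.

C. Miranda. Un'osservazione su un teorema di Brouwer. *Bollettino dell'Unione Matematica Italiana*, 3, 1940.

H. G. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *JMLR*, 17(14), 2016.

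A. Weller, M. Rowland, and D. Sontag. Tightness of LP relaxations for almost balanced models. *AISTATS*, 2016.

J. Yu and M. B. Blaschko. The Lovász hinge: A novel convex surrogate for submodular losses. arXiv:1512.07797, 2015.

M. Zhang. Exponential convex calibration dimension for the multi-label Jaccard measure. arXiv:2608.13549, 2026.

T. Zhang. Statistical analysis of some multi-category large margin classification methods. *JMLR*, 5, 2004.

## A Omitted Proofs

### A.1 Omitted proofs from § 2

*Proof of Lemma 3.* The function $\underline L(p)=\inf_uL(u;p)$ is upper semicontinuous, being an infimum of linear functions. If $p_n\to p$, then $p_n\ge(1-\theta_n)p$ for some nonnegative $\theta_n\to0$. Since $L\ge0$, we get
$$L(u;p_n)\ge(1-\theta_n)L(u;p)\qquad\text{for all }u. \tag{8}$$
Taking infima shows that $\underline L$ is also lower semicontinuous.

If $\rho(L,\psi)=0$, calibration follows because, at each $p$, the finitely many suboptimal predictions have regrets bounded away from zero. If $\rho(L,\psi)>\epsilon>0$, there are $u_n,p_n$ with $\mathrm{Reg}_L(u_n;p_n)\to0$ and $\mathrm{Reg}_\ell(\psi(u_n);p_n)>\epsilon$. Along a subsequence, $p_n\to p$ and $\psi(u_n)$ is a constant $r$. Then $r\notin\gamma(p)$. By (8) and continuity, $L(u_n;p)\to\underline L(p)$, so calibration fails at $p$. ∎

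*Proof of Lemma 4.* By (1), $L^{\vec f}(u,y)=\int_0^\infty f_y(\{\mathbb 1-u\odot y>t\})\,dt$. Discard $t\geq2$ and substitute $t=1\pm\tau$ to get
$$L^{\vec f}(u,y)\ge\int_0^1\Big(f_y(\{u\odot y<-\tau\})+f_y(\{u\odot y<\tau\})\Big)d\tau,$$
with equality for $u\in[-1,1]^k$. For $u=v\in\mathcal V$, this is the first claim. For general $u$, we have $\{v^\tau(u)\odot y<0\}=\{u\odot y<-\tau\}$ and $\{v^\tau(u)\odot y\le0\}=\{u\odot y\le\tau\}$. So the integrand equals $L^{\vec f}(v^\tau(u),y)$ for all but finitely many $\tau$, which is the second claim.

Averaging over $p$ shows that for each $u$, some $v\in\mathcal V$ has $L^{\vec f}(v;p)\le L^{\vec f}(u;p)$. As $\mathcal V$ is finite, it is representative. ∎

### A.2 Omitted proofs from § 3

*Proof of Lemma 6.* Drop the subscript $y$. Let $X=(E\cup A)\cap S$ and $Z=(E\cup A)\setminus S$, so the left side is $f(E\cup X)+f(E\cup Z)$. The sets $E\cap X$ and $E\cap Z$ partition $E$, so submodularity gives
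$$\begin{aligned}f(E\cup X)+f(E\cup Z)&\le f(X)+f(Z)+2f(E)-f(E\cap X)-f(E\cap Z)\\&\le f(X)+f(Z)+f(E).\end{aligned}$$
Again by submodularity, $f(X)+f(Z)-f(X\cup Z)$ does not decrease when an element outside $X\cup Z$ is added to $X$ or to $Z$. Growing $X$ to $S$ and $Z$ to $\overline S$ gives $f(X)+f(Z)\le f(E\cup A)+\lambda(S)$. ∎

*Proof of Proposition 7.* We first show that $\lambda_y(S)=0$ if and only if no $i\in S$ and $j\notin S$ interact in $f_y$. The forward direction is Lemma 6 with $A=\{i,j\}$. For the converse, let $S_a$ consist of the first $a$ elements of $S$, and $T_b$ of the first $b$ elements of $\overline S$. Telescoping,
$$\lambda_y(S)=\sum_{a=1}^{|S|}\sum_{b=1}^{|\overline S|}\Big(f_y(S_a\cup T_{b-1})+f_y(S_{a-1}\cup T_b)-f_y(S_{a-1}\cup T_{b-1})-f_y(S_a\cup T_b)\Big),$$
and every term vanishes if there are no such interactions.

The set $\mathrm{mis}(\sigma,y)$ separates $i$ from $j$ exactly when $\sigma_i\sigma_j\ne y_iy_j$. Hence $\kappa(\sigma)=0$ if and only if every edge $ij$ has sign $\sigma_i\sigma_j$. By Harary's theorem, such a $\sigma$ exists if and only if every cycle has an even number of negative edges. ∎

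### A.3 Omitted proofs from § 4

*Proof of Corollary 13.* Taking $S=\varnothing$ at both $y$ and $-y$ gives $f_y([k])=f_{-y}([k])$. Taking $S=\{i\}$ then gives
$$f_y(\{i\})>f_y([k])-f_{-y}([k]\setminus\{i\})\ge0\qquad\text{for }y\notin\{\pm\mathbb 1,-\chi_{\{i\}}\}. \tag{9}$$

For nondegeneracy, let $z\ne0$ have support $T$. If $T=[k]$, take $y=\mathrm{sign}^*(z)$. Otherwise there is a free coordinate, so we can choose $y\ne\pm\mathbb 1$ with $z\odot y\ge0$. If $|T|=1$, at least four labels satisfy $z\odot y\ge0$, so we can also require $y\ne-\chi_T$. In every case some $i\in T$ has $y\ne-\chi_{\{i\}}$, and (9) gives $f_y(T)>0$.

Now suppose $\kappa(\sigma)=0$. As $k\ge3$, there is a label $y\notin\{\pm\mathbb 1,\pm\sigma\}$. The set $S=\mathrm{mis}(\sigma,y)$ is nonempty and proper, and $\mathrm{mis}(\sigma,-y)=\overline S$. Adding $\lambda_y(S)=0$ and $\lambda_{-y}(\overline S)=0$ gives
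$$\big(f_y(S)+f_{-y}(\overline S)\big)+\big(f_y(\overline S)+f_{-y}(S)\big)=2f_y([k]).$$
By the condition, each bracket is at least $f_y([k])$. One of these inequalities is strict, since $y$ cannot equal both $-\chi_S$ and $-\chi_{\overline S}$. This contradiction shows that $\vec f$ is unbalanced, and Theorem 12 completes the proof. ∎
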